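# CONFIDENCE REGIONS FROM MANY SHORT RUNS OF A STOCHASTIC APPROXIMATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A confidence region for an optimizer in $\mathbb R^d$ can be formed from $m$ independent runs of length $n$ of a stochastic approximation algorithm. The standard construction can fail when $m$ is large, because bias does not average out, and it needs a sufficiently large Robbins-Monro gain. We remove both restrictions when the gradient points strongly toward the optimizer and its estimator has nonsingular covariance and finite, smooth moments of all orders. Each run is replaced by a weighted sum of a few of its intermediate estimates, with weights chosen from pilot runs of negligible cost. For every gain, and every $m$ between $d+1$ and any fixed power of $n$, the region has asymptotically exact coverage and diameter of order $(mn)^{-1/2}$. For Polyak-Ruppert averages, the procedure attains the asymptotic covariance of a single run that uses the whole budget. The range of $m$ is sharp: beyond it, no method based on non-communicating runs attains this rate on all such problems.

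## 1 INTRODUCTION

Hsieh and Glynn (2002) showed that Hotelling's statistic, computed from $m\ge d+1$ independent runs of a Robbins-Monro algorithm, gives an asymptotically exact confidence region for the optimizer. Their theorem keeps $m$ fixed as the run length $n$ grows, and it requires a centered central limit theorem (CLT), hence a large enough gain. They list small gains and iterate averaging among the topics left for future work. Zhu et al. (2024) obtained coverage error rates for a small number of averaged runs. Carter and Kuchibhotla (2025) treated a fixed number of runs of any algorithm with vanishing median bias. Batch means and random scaling (Zhu and Dong 2021, Lee et al. 2022) use one long run, and Blanchet, Glynn, and Yang (2026) calibrate one long run under infinite variance.

Independent runs can be executed in parallel, so one would like to spend a budget $mn$ on many short runs. The obstacle is bias (Glynn and Heidelberger 1992). Zhang, Duchi, and Wainwright (2013) bound the mean squared error by $O((mn)^{-1}+n^{-3/2})$ for the mean of $m$ stochastic gradient runs, and by $O((mn)^{-1}+n^{-3})$ for bias-corrected empirical optimizers. These bounds have the optimal order for $m\le\sqrt n$ and $m\le n^2$, respectively. Randomized multilevel estimators (Asi et al. 2021) reduce the bias further, but only by making some runs long.

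Under the smoothness and moment conditions of Assumption A below, we construct exact regions of diameter $O_P((mn)^{-1/2})$ for $m\le n^R$, where $R$ is arbitrary. A run can thus take an arbitrarily small power of the total budget. The procedure uses no knowledge of $R$, the Hessian, or the orders of the bias terms. We know of no earlier confidence region for stochastic approximation that covers this range.

The construction is a form of extrapolation. Richardson extrapolation with known exponents has been applied to stochastic approximation by Frikha and Huang (2015) and Dieuleveut, Durmus, and Bach (2020). Our choice of weights from observed increments follows regularized nonlinear acceleration (Scieur, d'Aspremont, and Bach 2017). Convolving a filter with itself also appears in the adaptive denoising of Juditsky and Nemirovski (2009).

Section 2 derives expansions for a single run. Section 3 proves the main theorem for any estimator having such expansions. Section 4 shows that the range of $m$ cannot be enlarged, and Section 5 discusses limitations.

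## 2 EXPANSIONS FOR STOCHASTIC APPROXIMATIONS

We wish to find the maximizer $\theta^*$ of $\alpha:\mathbb R^d\to\mathbb R$, and can simulate column vectors $Z(\theta)$ with $EZ(\theta)=\nabla\alpha(\theta)$. The algorithm is

$$\theta_k=\theta_{k-1}+ak^{-\rho}Z_k,\qquad a>0,\quad \tfrac12<\rho\le1,$$

where $Z_k$ has the law of $Z(\theta_{k-1})$ given the past $\mathcal F_{k-1}$. We record the estimate at powers of two:

$$X(t)=\theta_{2^t}\quad(\rho=1),\qquad X(t)=2^{-t}\sum_{0\le k<2^t}\theta_k\quad(\rho<1).$$

The first case is the Robbins-Monro algorithm, and the second is the average of Polyak and Juditsky (1992). We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm.

**Assumption A.**

i) For some $\lambda_0>0$ and all $\theta$, $(\theta-\theta^*)^\top\nabla\alpha(\theta)\le-\lambda_0|\theta-\theta^*|^2$.

ii) For every $q<\infty$, $\|\theta_0\|_q<\infty$ and $\|Z(\theta)\|_q\le C_q(1+|\theta|)$.

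iii) Every mixed moment of $Z(\theta)$ is infinitely differentiable in $\theta$ near $\theta^*$.

iv) $\Sigma=\operatorname{Cov}Z(\theta^*)$ is nonsingular.

Let $H$ be the Hessian at $\theta^*$, let $\lambda>0$ be the smallest eigenvalue of $-H$, and put $A=-aH$. A *mode of exponent* $\nu$ is a function $2^{-\nu t}q(t)$, where $q$ is a vector polynomial. Let $L$ be the lag operator, $LY(t)=Y(t-1)$, and put

$$\omega(z)=\frac{\sqrt2-z}{\sqrt2-1}.$$

**Theorem 1.** *Suppose that Assumption A holds.*

*a) If $\rho=1$, then for every $a>0$ we have $X(t)=\theta^*+S(t)+N(t)$, with the following properties.*

*(E1) $S$ is a finite sum of modes with exponents in $(0,\frac12]$ and square integrable random coefficients.*

*(E2) For every $\beta$, there is a finite sum $D$ of deterministic modes with exponents greater than $\frac12$ such that $EN(t)=D(t)+O(2^{-\beta t})$.*

*(E3) $E|N(t)|^2=O(t2^{-t})$, and $G(t)=2^{t/2}\omega(L)N(t)$ is uniformly square integrable. For each nonzero absolutely summable real sequence $b$, the sum $\sum_{0\le j<t/2}b_jG(t-j)$ converges weakly to a centered nonsingular normal law.*

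*b) If $\rho=1$ and $a\lambda>\frac12$, or if $\rho<1$, then $N(t)=X(t)-\theta^*$ satisfies (E2) and*

*(E4) $2^{t/2}N(t)$ is uniformly square integrable and converges weakly to $\mathcal N(0,\Gamma)$, with $\Gamma$ nonsingular.*

*Here $\Gamma=a^2\int_0^1v^{A-I}\Sigma v^{A-I}\,dv$ if $\rho=1$, and $\Gamma=H^{-1}\Sigma H^{-1}$ if $\rho<1$.*

The normal limits in b) are classical. For small gains, Zhang (2016) identifies the leading term of $S$, and Maulik, Roy, and Sadhukhan (2024) give a pathwise expansion when $d=1$. We need the full decomposition in $L^2$, together with the mean to every order. The proof uses Carleman's device of linearizing a recursion by adjoining monomials.

To see why these terms matter, take $d=\rho=\theta_0=1$ and $Z(\theta)\sim\mathcal N(-\theta,1)$. For $a=\frac34$, the iterate $\theta_n$ is normal with mean of order $n^{-3/4}$ and standard deviation of order $n^{-1/2}$. The coverage of the usual Student interval therefore tends to zero if $m/\sqrt n\to\infty$. For $a=\frac14$, both quantities have order $n^{-1/4}$, and the coverage tends to zero whenever $m\to\infty$.

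**Proof.** Choose orthonormal coordinates in which $\theta^*=0$ and $A=\operatorname{diag}(\mu_1,\dots,\mu_d)$. Write $h=k^{-\rho}$.

*Step 1: moments.* Put $\gamma=\rho/2$ if $\rho<1$, and fix $0<\gamma<\min(a\lambda_0,\frac12)$ if $\rho=1$. For integers $r\ge1$,

$$|x+y|^{2r}\le|x|^{2r}+2r|x|^{2r-2}x^\top y+C(|x|^{2r-2}|y|^2+|y|^{2r}).$$

Conditions i) and ii) and Young's inequality give, for any $0<\lambda'<a\lambda_0$ and all large $k$,

$$E|\theta_k|^{2r}\le(1-2r\lambda'h)E|\theta_{k-1}|^{2r}+Ch^{r+1}.$$

Induction yields $\|\theta_k\|_q=O(k^{-\gamma})$ for all $q$. The martingale differences $\xi_k=a(Z_k-\nabla\alpha(\theta_{k-1}))$ are therefore bounded in every $L^q$, and their conditional covariances converge to $a^2\Sigma$ in $L^1$.

*Step 2: monomials.* Let $\phi(x)$ be the vector of monomials $x^\kappa$ of degrees $1,\dots,p$, and let $J=\phi'(0)$. Taylor's theorem near zero, and ii) away from zero, give

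$$a\phi'(x)\nabla\alpha(x)=-B\phi(x)+O(|x|^{p+1})\qquad\text{for all }x.$$

When the monomials are ordered by degree, $B$ is triangular with positive diagonal entries $\sum_j\kappa_j\mu_j$. Comparing linear terms gives $BJ=JA$.

The conditional mean of $\phi(\theta_k)$ is a polynomial in $h$. By iii), its other coefficients can be expanded in the same way. With $y_k=E\phi(\theta_k)$ and $\beta=(p+1)\gamma$, there are constant vectors $v_j$ and matrices $B_j$ such that

$$y_k=(I-hB)y_{k-1}+\sum_{j=2}^ph^j(v_j+B_jy_{k-1})+O(hk^{-\beta}).\tag{1}$$

*Step 3: the mean.* Say that a sequence *expands to order* $s$ if it equals a finite sum of terms $vk^{-\nu}(\log k)^j$, with real $\nu$, plus $O(k^{-s})$. Replacing $k$ by $k-1$ preserves this property. By the Euler-Maclaurin formula, the partial sums of each such term expand to every order.

For $\rho=1$, rewrite (1) as $y_k=(1-1/k)^By_{k-1}+e_k$, so that

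$$y_n=n^{-B}\Big(y_1+\sum_{k=2}^nk^Be_k\Big).$$

Suppose that $y$ expands to order $s$. Since $(1-1/k)^B-(I-B/k)$ is a power series in $1/k$ beginning at $k^{-2}$, the sequence $e$ expands to order $1+s'$, where $s'=\min(s+1,\beta)$.

On the generalized eigenspace of $B$ with eigenvalue $\nu$, the matrix $k^B$ is $k^\nu$ times a polynomial in $\log k$. The remainder in $e$ thus contributes to the sum a constant plus $O(n^{\nu-s'}\log^Cn)$. Hence $y$ expands to every order below $s'$. Starting from $s=0$ and repeating, we reach every order below $\beta$.

For $\rho<1$, define the *defect* of a sequence by substituting it for $y$ in (1), subtracting the right side without its error term from the left, and dividing by $h$. The zero sequence has defect $O(k^{-\rho})$. Adding $vk^{-\nu}$ to a sequence changes its defect by $Bvk^{-\nu}$, plus a series of powers $k^{-\nu'}$ with $\nu'\ge\nu+1-\rho$.

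Since $B$ is invertible, we can cancel the leading term of the defect repeatedly. All exponents lie in the locally finite set $\{i\rho+j(1-\rho):i,j\in\mathbb Z_+\}$. Finitely many steps therefore give a sum of powers $u_k$ with defect $O(k^{-\beta})$.

The eigenvalues of $B$ are positive. In a suitable norm, for some $\epsilon>0$ and all large $k$, we thus have

$$|y_k-u_k|\le(1-\epsilon h)|y_{k-1}-u_{k-1}|+Chk^{-\beta}.$$

So $y_k=u_k+O(k^{-\beta})$. For $\beta>1$, the averages of $y_k$ also expand to order $\beta$.

Since $p$ is arbitrary, in both cases $EX(t)$ is a finite sum of modes up to an error $O(2^{-\beta t})$, for any prescribed $\beta$.

*Step 4: fluctuations for $\rho=1$.* Take $(p+1)\gamma\ge1$. For $k\ge2$,

$$\phi(\theta_k)=(1-1/k)^B\phi(\theta_{k-1})+J\xi_k/k+e_k'+e_k''.$$

Here $e_k'=(\phi'(\theta_{k-1})-J)\xi_k/k$ are martingale differences with $\|e_k'\|_2=O(k^{-1-\gamma})$, and $\|e_k''\|_2=O(k^{-2})$. Using $BJ=JA$,

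$$\phi(\theta_n)=n^{-B}(\phi(\theta_1)-J\xi_1)+J\sum_{k=1}^n(k/n)^A\frac{\xi_k}{k}+\sum_{k=2}^n(k/n)^B(e_k'+e_k'').$$

Choose $\sigma\in(\frac12,\frac12+\gamma)$ below every eigenvalue of $B$ that exceeds $\frac12$. On the generalized eigenspaces of those eigenvalues, $(k/n)^B=O((k/n)^\sigma)$ for $k\le n$. On the remaining eigenspaces, the same bound holds for $k\ge n$.

Both $\sum k^{2\sigma-2-2\gamma}$ and $\sum k^{\sigma-2}$ converge. On the first group of eigenspaces, the first and last terms of the display are therefore $O(n^{-\sigma})$ in $L^2$. On the second group, the last sum can be extended to infinity with an error of that order. This produces modes as in (E1).

In each coordinate with $\mu_j<\frac12$, extend the middle sum to infinity as well, which produces one more such mode. Let $S$ be the sum of all these modes in the linear coordinates of $\phi$. With $n=2^t$, we obtain

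$$\sqrt n\,N(t)=n^{-1/2}\sum_{k\ge1}f(k/n)\xi_k+o_{L^2}(1),\tag{2}$$

where $f$ is diagonal with entries

$$f_j(v)=v^{\mu_j-1}\big(1\{v\le1\}-1\{\mu_j<\tfrac12\}\big).$$

This gives $E|N(t)|^2=O(t2^{-t})$. The variable $G(t)$ has the representation (2) with kernel

$$\tilde f(v)=\frac{\sqrt2f(v)-2f(2v)}{\sqrt2-1}.$$

Entries with $\mu_j=\frac12$ now vanish near zero, so $\tilde f\in L^2(0,\infty)$. By Burkholder's inequality the corresponding sum is bounded in $L^4$. Hence $G$ is uniformly square integrable.

Suppose first that $b$ has finite support. Then $\sum b_iG(t-i)$ has kernel $f_b(v)=\sum_ib_i2^{i/2}\tilde f(2^iv)$. Terms with $k>n^2$ are negligible in $L^2$. The conditional covariances of the other terms sum, in $L^1$, to $a^2\int f_b\Sigma f_b\,dv$, and their fourth moments sum to $o(1)$. These conditions imply asymptotic normality by the martingale CLT (Hall and Heyde 1980, Corollary 3.1). Approximation in $L^2$ extends the conclusion to summable $b$.

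Let $i$ be the first index with $b_i\ne0$. On $(2^{-i-1},\infty)$, the $j$th diagonal entry of every later term of $f_b$ is a multiple of $v^{\mu_j-1}$, whereas that of term $i$ jumps at $2^{-i}$. Thus no diagonal entry of $f_b$ vanishes almost everywhere. By iv), the limiting covariance is nonsingular, proving (E3).

If $a\lambda>\frac12$, then $S=0$ and $f\in L^2$. The same argument applied to (2) gives (E4).

*Step 5: fluctuations for $\rho<1$.* Sum the identity

$$k^\rho(\theta_k-\theta_{k-1})=-A\theta_{k-1}+\xi_k+O(|\theta_{k-1}|^2)$$

over $k\le n=2^t$. In $L^2$, the left side is $O(n^{\rho/2})$ by summation by parts, and the remainder is $O(n^{1-\rho})$. Therefore

$$\sqrt n\,X(t)=A^{-1}n^{-1/2}\sum_{k\le n}\xi_k+o_{L^2}(1),$$

and (E4) follows as before.

In every case, these representations show that $EN(t)=o(2^{-t/2})$. The expansion of $EN$ supplied by Step 3 can thus contain no mode of exponent at most $\frac12$. This proves (E2). □

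## 3 A GENERAL CONSTRUCTION FOR MANY REPLICATIONS

Now let $X(t)$ be any estimator of $\theta^*\in\mathbb R^d$ computed from the first $2^t$ steps of a run. We consider two alternative hypotheses.

**Assumption B.** $X(t)=\theta^*+S(t)+N(t)$, where (E1), (E2) and (E3) hold.

**Assumption B′.** $N(t)=X(t)-\theta^*$ satisfies (E2) and (E4).

Let $n=2^\ell$, with $\ell\to\infty$ through the integers, and let $m$ depend on $n$. We make $m$ main runs of length $n$, and $M=m\ell$ pilot runs of length $2^{\lfloor3\ell/4\rfloor}$. All runs are independent and can be executed simultaneously. The pilot costs at most $m\ell n^{3/4}=o(mn)$ steps.

For a vector $Y$ determined by a run, with pilot copies $Y_1,\dots,Y_M$ and their average $\bar Y$, define

$$|Y|_M^2=\frac1M\sum_{i=1}^M|Y_i|^2+M|\bar Y|^2.$$

Let $\mathcal T$ be the set of integers in $[2\ell/3,3\ell/4]$, and let $K=\lfloor\sqrt\ell\rfloor$. For a real polynomial $c(z)=\sum c_jz^j$, put

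$$\|c\|=\sum_j(1+j)2^{j/2}|c_j|,\qquad Q(c)^2=\frac1\ell\sum_{t\in\mathcal T}2^t\,\big|c(L)(1-L)X(t)\big|_M^2.$$

The norm $\|\cdot\|$ is submultiplicative. Let $\hat c$ be a measurably chosen solution of the convex program

$$\text{minimize }\|c\|\quad\text{subject to}\quad \deg c\le K,\quad c(1)=1,\quad Q(c)\le\ell^{3/4}.\tag{3}$$

Put $\hat c=1$ if (3) is infeasible. We use the weights $w=\hat c^{\,2}\omega$ under Assumption B, and $w=\hat c$ under Assumption B′. Main run $i$ contributes

$$\tilde\theta_i=w(L)X_i(\ell)=\sum_jw_jX_i(\ell-j).$$

Let $\bar\theta$ and $V$ be the sample mean and sample covariance of $\tilde\theta_1,\dots,\tilde\theta_m$. For $0<\delta<1$, let $z_m$ be the $1-\delta$ quantile of $\frac{d(m-1)}{m-d}F_{d,m-d}$, and set

$$\Lambda=\{\theta:m(\bar\theta-\theta)^\top V^{-1}(\bar\theta-\theta)\le z_m\}.$$

If $V$ is singular, take $\Lambda=\{\bar\theta\}$.

**Theorem 2.** *Suppose that $d+1\le m\le n^R$ for some fixed $R$ and all large $n$.*

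*a) Under Assumption B or B′, with the corresponding weights,*

$$P(\theta^*\in\Lambda)\to1-\delta,\qquad\operatorname{diam}\Lambda=O_P\big((mn)^{-1/2}\big).$$

*b) Under Assumption B′, with $w=\hat c$, we also have $\sqrt{mn}(\bar\theta-\theta^*)\Rightarrow\mathcal N(0,\Gamma)$. If in addition $m\to\infty$, then $nV\to\Gamma$ in probability.*

The pilot makes $\hat c$ nearly annihilate every relevant mode. Modes of exponent above $\frac12$ decay faster than the noise, so this accuracy suffices at the later time $n$. Slower modes require the square $\hat c^{\,2}$, and the factor $\omega$ handles the exponent $\frac12$.

**Proof.** Under B′, put $S=0$. For a random vector $Y$, define the Hilbert norm

$$[Y]^2=E|Y|^2+M|EY|^2.$$

Then $E|Y|_M^2\le2[Y]^2$. Whenever $\hat c$ occurs inside $[\cdot]$, it is held fixed and the expectation is over a fresh run.

*Step 1: feasibility.* Choose $D$ in (E2) with $\beta=R+1$, and write $F=S+D$ and $U=N-D$. Uniformly for $\ell/2\le t\le\ell$,

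$$\sqrt M\,2^{t/2}|EU(t)|\to0,\qquad 2^t[U(t)]^2=O(\ell).\tag{4}$$

By Markov's inequality, $\ell^{-1}\sum_{\ell/2\le t\le3\ell/4}2^t|U(t)|_M^2=O_P(\ell)$. The triangle inequality shows that $U$ contributes at most $\|c\|\,O_P(\ell^{1/2})$ to $Q(c)$, simultaneously for all $c$ of degree at most $K$.

Write $F=\sum_\nu F_\nu$, where $F_\nu(t)=2^{-\nu t}q_\nu(t)$ and every $q_\nu$ has degree at most $r$. With $\nabla q(t)=q(t)-q(t-1)$,

$$(L-2^\nu)\big(2^{-\nu t}q(t)\big)=-2^\nu\,2^{-\nu t}\,\nabla q(t).\tag{5}$$

For each integer $h\ge1$, the polynomial

$$c^{(h)}(z)=\prod_\nu\left(\frac{1-(z/2^\nu)^h}{1-2^{-\nu h}}\right)^{r+1}$$

therefore satisfies $c^{(h)}(L)F=0$ and $c^{(h)}(1)=1$. For fixed $h$, it is feasible in (3) with probability tending to one. On that event, $\|\hat c\|\le\|c^{(h)}\|$. It follows that

$$\frac1\ell\sum_{t\in\mathcal T}2^t\big|\hat c(L)(1-L)F(t)\big|_M^2=O_P(\ell^{3/2}).\tag{6}$$

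Under B′, all exponents exceed $\frac12$, so $\|c^{(h)}\|\to1$ as $h\to\infty$. Any $c$ with $c(1)=1$ satisfies

$$\|c\|-1\ge\tfrac12\sum_{j\ge1}(1+j)2^{j/2}|c_j|,\qquad |c_0-1|\le\sum_{j\ge1}|c_j|.$$

Thus, under B′, $\|\hat c-1\|\to0$ in probability.

*Step 2: from the pilot to a fresh run.* The coordinates of $c(L)F(t)$, for all $c$ and $t$, lie in one fixed finite-dimensional subspace of $L^2$. Choose an orthonormal basis of it. Its empirical Gram matrix tends to the identity in probability, and its sample means have errors $O_P(M^{-1/2})$.

Uniformly over $Y$ in this subspace, we therefore have $EY^2\le2M^{-1}\sum Y_i^2$ with probability tending to one, and

$$\sqrt M|EY|\le\sqrt M|\bar Y|+O_P(1)\|Y\|_2.$$

So $[Y]\le O_P(1)|Y|_M$, and (6) also holds with $[\cdot]$ in place of $|\cdot|_M$.

*Step 3: separating the modes.* Since no $2^\nu$ equals $1$, the Chinese remainder theorem gives a fixed polynomial $\pi_\nu$ such that $\pi_\nu(z)(1-z)$ is congruent to $1$ modulo $(z-2^\nu)^{r+1}$, and to $0$ modulo $(z-2^{\nu'})^{r+1}$ for each other exponent $\nu'$. Hence

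$$\pi_\nu(L)\hat c(L)(1-L)F(t)=\hat c(L)F_\nu(t)=:2^{-\nu t}\hat q_\nu(t),\qquad \hat q_\nu(t)=\sum_{j\le r}\hat q_{\nu j}t^j.$$

Remove the first $\deg\pi_\nu$ points of $\mathcal T$ to obtain $\mathcal T'$. Step 2 gives

$$\frac1\ell\sum_{t\in\mathcal T'}2^{(1-2\nu)t}[\hat q_\nu(t)]^2=O_P(\ell^{3/2}).$$

The matrix with entries $\ell^{-1}\sum_{t\in\mathcal T'}(t/\ell)^{i+j}$, $0\le i,j\le r$, converges to the positive definite matrix with entries $\int_{2/3}^{3/4}v^{i+j}dv$. Consequently

$$[\hat q_{\nu j}]=O_P(\ell^{3/4-j}\epsilon_\nu),\qquad 
\epsilon_\nu=\begin{cases}n^{(2/3)(\nu-1/2)},&\nu\le\frac12,\\ n^{(3/4)(\nu-1/2)},&\nu>\frac12.\end{cases}\tag{7}$$

*Step 4: the modes at time $n$.* We claim that

$$\sqrt n\,[w(L)F(\ell)]\to0\quad\text{in probability}.\tag{8}$$

If $\nu>\frac12$, then (7) gives, uniformly for $\ell-K-1\le t\le\ell$,

$$2^{t/2}[\hat c(L)F_\nu(t)]=O_P\big(\ell^{3/4}\,2^{-(\nu-1/2)(\ell/4-K-1)}\big)=o_P(1).$$

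The remaining factor of $w$ has bounded norm in probability, so this mode is negligible in (8). Under B′ there are no other modes.

If $\nu=\frac12$, then (5) and (7) give, uniformly over the same $t$,

$$2^{t/2}[\omega(L)\hat c(L)F_\nu(t)]=\frac{\sqrt2}{\sqrt2-1}[\nabla\hat q_\nu(t)]=O_P(\ell^{-1/4}).$$

The remaining factor $\hat c$ again has bounded norm in probability.

If $\nu<\frac12$, let $r_\nu$ be the exact degree of $q_\nu$ as a polynomial with coefficients in $L^2$. Write $\hat c(z)=\sum_i\eta_i(z-2^\nu)^i$. By (5),

$$\hat q_\nu=\sum_{i=0}^{r_\nu}\eta_i(-2^\nu\nabla)^iq_\nu.$$

The fixed polynomials $\nabla^iq_\nu$, $i\le r_\nu$, have distinct degrees and are linearly independent. Since $\|\cdot\|_2\le[\cdot]$, (7) implies $\max_{i\le r_\nu}|\eta_i|=O_P(\ell^{3/4}\epsilon_\nu)$.

A second application of $\hat c(L)$ replaces $\hat q_\nu$ by $\sum_{i\le r_\nu}\eta_i(-2^\nu\nabla)^i\hat q_\nu$. Using (7) again,

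$$\sqrt n\,[w(L)F_\nu(\ell)]=O_P\big(\ell^{r+3/2}n^{1/2-\nu}\epsilon_\nu^2\big)=O_P\big(\ell^{r+3/2}n^{-(1/2-\nu)/3}\big)=o_P(1).$$

This proves (8).

*Step 5: the limit law.* The main runs are independent of $\hat c$. By conditioning, it suffices to treat an arbitrary deterministic sequence of polynomials $c$ with $\deg c\le K$, $c(1)=1$ and $\|c\|$ bounded, for which the quantity in (8) tends to zero. Under B′, we may also assume $\|c-1\|\to0$. We may pass to subsequences, and so suppose that $m$ is constant or tends to infinity.

Put $Y_n=\sqrt n(\tilde\theta_1-\theta^*)$. By (4), (8) and $m\le M$,

$$\sqrt m\,EY_n\to0.\tag{9}$$

Under B, (8) and $2^{t/2}D(t)\to0$ give

$$Y_n=\sum_jb_j^{(n)}G(\ell-j)+o_{L^2}(1),\qquad b_j^{(n)}=2^{j/2}(c^2)_j.$$

The sums $\sum(1+j)|b_j^{(n)}|$ are bounded, so along a subsequence $b^{(n)}$ converges to some $b$ in the norm of absolutely summable sequences. Since $\sum2^{-j/2}b_j=1$, the limit is nonzero. By (E3), $Y_n$ is uniformly square integrable and has a centered nonsingular normal limit.

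Under B′, $Y_n=\sqrt nN(\ell)+o_{L^2}(1)$. The same conclusions hold by (E4), with limiting covariance $\Gamma$.

If $m$ is constant, the sample covariance of the $m$ limiting normal vectors is almost surely nonsingular. The continuous mapping theorem gives Hotelling's law, as in Theorem 2 of Hsieh and Glynn (2002).

If $m\to\infty$, uniform square integrability gives the Lindeberg condition, and the weak law of large numbers for $nV$. Together with (9), it follows that Hotelling's statistic converges to $\chi_d^2$. Meanwhile $z_m$ converges to the $1-\delta$ quantile of that law.

In both cases the coverage tends to $1-\delta$, and b) holds under B′. Finally, $\sup_mz_m<\infty$, $E\operatorname{tr}(nV)=O(1)$, and $(\operatorname{diam}\Lambda)^2\le4z_m\operatorname{tr}(V)/m$. This proves the diameter bound. □

Theorems 1 and 2 combine as follows.

**Proposition 1.** *Suppose that Assumption A holds and $d+1\le m\le n^R$ for some fixed $R$. In each case below, $\Lambda$ has limiting coverage $1-\delta$ and diameter $O_P((mn)^{-1/2})$.*

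*a) $\rho=1$, $a>0$ is arbitrary, and $w=\hat c^{\,2}\omega$.*

*b) $\rho=1$, $a\lambda>\frac12$, and $w=\hat c$.*

*c) $\frac12<\rho<1$, $a>0$ is arbitrary, and $w=\hat c$.*

*In b) and c), $\bar\theta$ has the same limit law as the estimator from a single run of length $mn$. In c), this is $\sqrt{mn}(\bar\theta-\theta^*)\Rightarrow\mathcal N(0,H^{-1}\Sigma H^{-1})$.*

Each run needs to report only $O(\log n)$ vectors, once, at its end. In c), the exponents are determined by $\rho$, so the weights could also be designed in advance. In a) and b), the exponents depend on the unknown eigenvalues of $H$.

## 4 A LOWER BOUND ON THE RUN LENGTH

We now show that no other method extends the range of $m$. A *non-communicating scheme* consists, for each $n$, of independent runs with prescribed lengths at most $n$ and total length at most $2mn$. Each step queries a point $\theta$ and receives a fresh copy of $Z(\theta)$. A run may choose its queries in any way from its own earlier observations and private randomness. The estimator $\hat\theta_n$ is any measurable function of all the data. For large $n$, this includes our main and pilot runs together.

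**Theorem 3.** *Suppose that $\limsup\log m/\log n=\infty$. For every non-communicating scheme, there is a problem satisfying Assumption A, with $Z(\theta)\sim\mathcal N(\nabla\alpha(\theta),I)$, such that*

$$\limsup_{n\to\infty}P\big(\sqrt{mn}\,|\hat\theta_n-\theta^*|\ge n^{1/8}/4\big)=1.$$

*Hence no such scheme gives regions with positive limiting coverage and diameter $O_P((mn)^{-1/2})$ on every problem satisfying Assumption A.*

**Proof.** Restrict $n$ to a subsequence on which $\log m/\log n\to\infty$. Take $\nabla\alpha(\theta)=(g(\theta^1),-\theta^2,\dots,-\theta^d)^\top$. Below, queries and estimates are identified with their first coordinates.

The Kullback-Leibler divergence from the law of the data under $g$ to its law under $\tilde g$ is one half of the expected sum, under $g$, of $(g-\tilde g)^2$ over the queries. By Pinsker's inequality, the total variation distance is at most the square root of half this divergence.

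Let $\mathcal G$ consist of the smooth functions $g$ with $\sup|g'+1|<\frac12$ and $g'=-1$ near their root. Put $\Delta_n=n^{1/8}(mn)^{-1/2}$. We first prove the following claim. Given $g\in\mathcal G$, an integer $j\ge1$ and $\eta>0$, there are arbitrarily large $n$ and functions $\tilde g\in\mathcal G$, with root $\tilde r$, such that

$$\|\tilde g-g\|_{C^j}\le\eta,\qquad P_{\tilde g}(|\hat\theta_n-\tilde r|<\Delta_n/2)\le2/j.\tag{10}$$

Let $g(x)=r-x$ for $|x-r|\le\epsilon$. Fix a smooth function $0\le\psi\le1$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$.

Divide $[r,r+1/n)$ into $n$ intervals of length $n^{-2}$. One of them, $\mathcal I$, receives at most $2m$ queries in expectation under $g$. Let $r'$ be its midpoint, and put

$$g_0(x)=g(x)+(r'-r)\,\psi\big((x-r)/\epsilon\big).$$

For large $n$, $g_0(x)=r'-x$ on $\mathcal I$. Since $\sup|g_0-g|\le1/n$, the law of each *individual* run changes by at most $n^{-1/2}/2$ in total variation. The expected number of queries in $\mathcal I$ under $g_0$ is therefore at most $2m+m\sqrt n\le3m\sqrt n$.

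For $1\le i\le j$, define

$$g_i(x)=g_0(x)+i\Delta_n\,\psi\big(2n^2(x-r')\big).$$

Because $\Delta_n$ tends to zero faster than every power of $n$, we have $\|g_i-g\|_{C^j}\to0$. For large $n$, $g_i$ belongs to $\mathcal G$ and has root $r'+i\Delta_n$. The divergence from the law of all the data under $g_0$ to that under $g_i$ is at most

$$\tfrac32j^2\Delta_n^2m\sqrt n=\tfrac32j^2n^{-1/4}\to0.$$

The $j$ events $\{|\hat\theta_n-r'-i\Delta_n|<\Delta_n/2\}$ are disjoint. One of them has probability at most $1/j$ under $g_0$, and hence at most $2/j$ under the corresponding $g_i$ for large $n$. This proves (10).

Apply the claim successively for $j=1,2,\dots$, starting from $g(x)=-x$. We obtain functions $g^{(j)}$ and increasing integers $n_j$. Choose the tolerances $\eta$ to decrease so fast that $g^{(j)}$ converges, with all derivatives, to a smooth $g$ with $|g'+1|\le\frac12$. Choose them also so that replacing $g^{(j)}$ by $g$ moves the root by at most $\Delta_{n_j}/4$, and changes the law of the data for $n_j$ by at most $1/j$ in total variation. Both requirements hold once $\sup|g-g^{(j)}|$ is small enough.

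The limiting problem satisfies Assumption A, and

$$P_g(|\hat\theta_{n_j}-\theta^*|<\Delta_{n_j}/4)\le3/j.$$

The final assertion follows by taking $\hat\theta_n$ to be a point of the proposed region. □

## 5 CONCLUDING REMARKS

Over the problems in Assumption A, non-communicating runs yield asymptotically exact regions of diameter $O_P((mn)^{-1/2})$ precisely when $\log m=O(\log n)$. Within that range no condition on the gain is needed, and averaged runs lose nothing in asymptotic covariance.

The results have three limitations.

1. Assumption A asks for more smoothness, moments and global attraction than Hsieh and Glynn (2002) do. For fixed $m$ and large gain, their theorem covers problems that ours does not.
2. The limits hold for each fixed problem, and we do not prove uniformity over problems. The constant in the diameter bound of Proposition 1a) may be large when the gain is small.
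3. The window, degree and threshold in (3) were chosen to make the proof short. We have not tested the procedure numerically, and very long runs may be needed before these particular choices work well.
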